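# Line-independent consensus gains for current sharing and voltage balancing in DC microgrids with unequal ratings

Claude

*Autonomous unpublished manuscript*

**Technical Report, January 2027**

**Abstract.** We study the consensus-based secondary controller of Tucci, Meng, Guerrero and Ferrari-Trecate for DC microgrids with resistive lines and constant-current or resistive loads. Its stability was proved for equal converter ratings, or under a commutation condition that ties the communication gains to the line conductances. We show that neither hypothesis is needed if the gains are suitably graded. For every connected communication graph and every bound $\kappa$ on the ratio between ratings, we give explicit gains that, with ideal primary loops, achieve exponentially stable current sharing and voltage balancing on every connected electrical network. For $\kappa\le3$, one local inequality per unit suffices. Stable heterogeneous linear primary loops are covered under an additional upper bound on the gains. Our gains are far from uniform, and in general they must be: on a communication chain of $N\ge36$ units, the least possible ratio between the largest and smallest gain of such a design lies between $\kappa^{N/5000}/N$ and $\kappa^{5N}$.

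## 1 Introduction

A DC microgrid connects Distributed Generation Units (DGUs) and loads through power lines. Primary controllers make each DGU follow a voltage reference. A secondary layer adjusts these references so that the DGUs supply current in proportion to their ratings (*current sharing*) while the average voltage stays nominal (*voltage balancing*). Since line parameters are often uncertain, it is desirable to design this layer without them.

Tucci, Meng, Guerrero and Ferrari-Trecate [1] proposed a secondary layer with one integrator and one transmitted signal per DGU. The closed loop is governed by $\mathbb Q=\mathbb LD\mathbb M$, where $\mathbb L$ and $\mathbb M$ are the communication and electrical Laplacians and $D$ contains the inverse ratings. Theorems 1 and 2 of [1] prove stability if $D=I$ or $\mathbb LD\mathbb M=\mathbb MD\mathbb L$. For unequal ratings, the design in [1] therefore copies the topology and conductances of the electrical network into the communication layer. A numerical example in [1, Appendix C] shows that some hypothesis is necessary.

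Later works avoid this restriction by changing the controller. The schemes in [2, 3, 4] allow arbitrary connected graphs and richer electrical models, but they exchange a second variable and regulate a rating-weighted voltage average. Those in [5, 6] add dynamic averaging stages. In a study of droop-free control, [7, Lemma 3] asserts that the nonzero eigenvalues of $\mathbb M\mathbb LD$, which are those of $\mathbb Q$, always have positive real part. This is incompatible with the example in [1] and with the exact Example 1 below. For a different dispatch controller, [8] shows that the allocation of link gains can decide stability. To our knowledge, it was not known whether the controller of [1] admits stabilizing gains on a prescribed communication graph when the ratings differ and the lines are unknown.

**Paper contributions.** We keep the controller and objectives of [1], together with its quasi-stationary line model.

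1. With ideal primary loops, we prove stability on all connected electrical networks under either of two conditions on the gains (Theorem 1). The first contains the case $D=I$ of [1]. The second can be met on every connected communication graph for every rating ratio, and it also allows time-varying communication.
2. We extend the result to stable heterogeneous linear primary loops, under a gain bound whose constants do not depend on the number of DGUs (Theorem 2).
3. We show that exponentially unequal gains are necessary on communication chains, and that our design is optimal there up to the constant in the exponent and a factor $N$ (Theorem 3).

Several ingredients are classical. Stabilizing one known matrix by widely separated gains goes back to Fisher and Fuller [9]; here a single explicit separation must work for all electrical networks of all sizes. Size-independent spectral gaps were obtained from asymmetric consensus weights in [10]. We also use Kron reduction [11], the addition of phase bounds as in [12], the Kantorovich inequality, and the fact that taking moduli does not increase a Dirichlet form. The main new step is the construction of the test vectors in Proposition 2.

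**Paper organization.** Sections 2 and 3 describe the model and the controller. Section 4 contains the stability analysis and the Plug-and-Play (PnP) design. Section 5 gives the lower bound. The longer proofs are in the appendices.

**Notation and basic definitions.** We write $\mathbf 1$ for the all-ones vector, $\langle v\rangle$ for the average of $v$, and $|v|$ for the vector of moduli of its entries. The subspace of zero-average vectors, real or complex according to context, is $H^1$. Norms are Euclidean or spectral. A graph with weights $a_{ij}=a_{ji}\ge0$ has Laplacian $L$ given by $p^*Lp=\sum_{i<j}a_{ij}|p_i-p_j|^2$. If the graph is connected, $L$ has kernel $\operatorname{span}\mathbf 1$ and range $H^1$, and $\lambda_2(L)$ denotes its smallest positive eigenvalue. An equilibrium is *GES on* an invariant set if it is globally exponentially stable for the dynamics restricted to that set.

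## 2 Electrical model and primary voltage control

There are $N\ge2$ DGUs, with voltages $\mathbf V$ and output currents $\mathbf I_t$. Let $\mathbb M_0$ be the Laplacian of the electrical graph $\mathcal G_{el}$, weighted by the line conductances. The loads consist of constant currents $\mathbf I_L$ and a diagonal conductance matrix $G_L\ge0$. Thus
$$\mathbf I_t=\mathbf I_L+\mathbb M\mathbf V,\qquad \mathbb M=\mathbb M_0+G_L. \tag{1}$$
The analysis in [1] has $G_L=0$.

The primary loop of DGU $i$ receives the reference $V_{ref}+\Delta V_i$, where $\Delta V_i$ comes from the secondary layer. We first model this loop as a unit gain, and then as a stable linear system.

## 3 Consensus-based secondary control

### 3.1 Control objectives

Let $r_i>0$ be the rating of DGU $i$, and put $R=\operatorname{diag}(r)$ and $D=R^{-1}$.

**Definition 1.** A steady state achieves *current sharing* if $I_{ti}/r_i$ does not depend on $i$. It achieves *voltage balancing* if $\langle\mathbf V\rangle=V_{ref}$.

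### 3.2 Consensus dynamics

The controller of [1] is
$$\dot{\Delta\mathbf V}=-\mathbb LD\,\mathbf I_t,\qquad \Delta\mathbf V(0)\in H^1, \tag{2}$$
where $\mathbb L$ is the Laplacian of the undirected communication graph $\mathcal G_c$, weighted by the link gains $a_{ij}$. A factor common to all ratings can be absorbed into the gains. We may therefore express a bound $\kappa$ on the ratio between ratings as follows. This assumption holds throughout.

**Assumption 1.** The graphs $\mathcal G_{el}$ and $\mathcal G_c$ are connected, and $1\le r_i\le\kappa$ for all $i$.

We set
$$\delta=\frac{\kappa-1}{\kappa+1},\qquad \tau=\frac{\kappa^2-1}{\kappa^2+1}.$$

**Definition 2.** Number the DGUs so that each $j\ge2$ has a communication neighbor $i<j$, and put $\alpha_j=\sum_{i<j}a_{ij}>0$. For $q>1$, the gains are

- *$q$-tapered* if $\sum_{k>j}a_{jk}\le\alpha_j/q$ for all $j\ge2$;
- *$q$-graded* if $\alpha_{j+1}\le\alpha_j/q$ for all $2\le j<N$.

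The *spread* of the gains is the ratio of the largest link gain to the smallest.

Breadth-first search gives such a numbering on any connected graph. Note that DGU $j$ can check the tapering inequality from its own links.

## 4 Modeling and analysis of the closed loop

### 4.1 Unit-gain primary loops

With $\mathbf V=V_{ref}\mathbf 1+\Delta\mathbf V$, equations (1) and (2) give
$$\dot{\Delta\mathbf V}=-\mathbb Q\,\Delta\mathbf V-\mathbb LD(\mathbf I_L+V_{ref}\mathbb M\mathbf 1),\qquad \mathbb Q=\mathbb LD\mathbb M. \tag{3}$$
The right-hand side lies in $H^1$, so $H^1$ is invariant.

### 4.2 Properties of the matrix $\mathbb Q$

Our first condition uses a number that depends on the communication gains alone.

**Definition 3.** A number $\beta$ is a *Hardy bound* for $\mathbb L$ if for every $p\in\mathbb C^N$ there is $c\in\mathbb C$ with
$$\sum_j|(\mathbb Lp)_j|\,|p_j-c|\le\beta\,p^*\mathbb Lp. \tag{4}$$

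We will require one of the next two assumptions. Neither involves the electrical network.

**Assumption 2.** The matrix $\mathbb L$ has a Hardy bound $\beta$ with $\delta^2+\beta^2\tau^2<1$.

**Assumption 3.** The gains are $q$-graded with $q\ge16\kappa^2$.

Each comes with an angle $\theta<\pi/2$ and a constant $C$:

| | $\theta$ | $C$ |
|---|---|---|
| Assumption 2 | $\arcsin\delta+\arcsin(\beta\tau)$ | $2/(1-\beta\tau)$ |
| Assumption 3, with $\varepsilon=\kappa/\sqrt q\le1/4$ | $\arcsin(3\varepsilon)+\arcsin(4\varepsilon/3)$ | $48\kappa$ |

In the second row, $\cos\theta\ge\sqrt{14}/6-1/4>1/3$.

**Proposition 1.**

(i) Let $B$ be any positive diagonal matrix, and let $\chi$ be the ratio of the largest to the smallest positive eigenvalue of $B^{-1}\mathbb L$. Then $(\chi+1)/(2\sqrt\chi)$ is a Hardy bound.

(ii) If the gains are $q$-tapered, then $(q+1)/(q-1)$ is a Hardy bound.

(iii) Assumption 2 holds for all gains if $\kappa=1$. It holds for all $\kappa^3$-tapered gains if $1<\kappa\le3$.

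*Proof.* Let $A$ be Hermitian with spectrum in $[a,b]\subset(0,\infty)$. From $(bI-A)(A-aI)\ge0$ we get $\|Ax\|^2+ab\|x\|^2\le(a+b)x^*Ax$. This gives the Kantorovich inequality
$$\sum_j|(Ax)_j||x_j|\le\|Ax\|\|x\|\le\frac{a+b}{2\sqrt{ab}}\,x^*Ax. \tag{5}$$

For (i), take $c=\mathbf 1^TBp/\mathbf 1^TB\mathbf 1$ and $x=B^{1/2}(p-c\mathbf 1)$. Apply (5) to $A=B^{-1/2}\mathbb LB^{-1/2}$ on the orthogonal complement of its kernel.

For (ii), take $c=p_1$, $\xi=p-p_1\mathbf 1$ and $x_j=\sqrt{\alpha_j}\,\xi_j$ for $j\ge2$. With $A=(\mathbb L_{jk}/\sqrt{\alpha_j\alpha_k})_{j,k\ge2}$ we have
$$x^*Ax=\sum_{i<j}a_{ij}|\xi_j-\xi_i|^2,\qquad \sum_{i<j}a_{ij}|\xi_j|^2=\|x\|^2,\qquad \sum_{i<j}a_{ij}|\xi_i|^2\le\frac{\|x\|^2}q.$$
By the triangle inequality, the spectrum of $A$ lies in $[(1-q^{-1/2})^2,(1+q^{-1/2})^2]$. Now apply (5).

For (iii), if $\kappa=1$ then $\delta=\tau=0$, and (i) supplies a Hardy bound. Otherwise put $\sigma=\kappa+1/\kappa\le10/3$. Part (ii) with $q=\kappa^3$ gives
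$$\beta\tau=1-\frac2{\sigma(\sigma+1)}\le\frac{56}{65}.$$
Since $\delta\le1/2$ and $1/4+(56/65)^2<1$, the claim follows. ∎

With unequal ratings, the vector $\mathbb Lp$ is orthogonal to $\mathbf 1$ but in general not to $r$. Our approach is to replace it by a test vector that is orthogonal to $r$ and still pairs well with $\mathbb M$. The simplest such replacement is the following.

**Lemma 1.** For $0\ne f\in H^1$, put $\zeta=-r^Tf/r^T|f|$ and $w=f+\zeta|f|$. Then
$$r^Tw=0,\qquad|\zeta|\le\delta,\qquad|w^*\mathbb Mf-f^*\mathbb Mf|\le\delta f^*\mathbb Mf.$$

*Proof.* The first identity is immediate. The number $h=2\kappa/(\kappa+1)$ satisfies $|r_j-h|\le\delta r_j$ for all $j$. Hence $|r^Tf|=|(r-h\mathbf 1)^Tf|\le\delta\,r^T|f|$.

Since $\big||f_i|-|f_j|\big|\le|f_i-f_j|$, we have $|f|^T\mathbb M|f|\le f^*\mathbb Mf$. The Cauchy–Schwarz inequality then gives $\big||f|^T\mathbb Mf\big|\le f^*\mathbb Mf$, which proves the last claim. ∎

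**Proposition 2.** Let Assumption 2 or 3 hold, and let $p\in\mathbb C^N$ satisfy $f=\mathbb Lp\ne0$. There is $w\in\mathbb C^N$ such that $X=w^*Rp$ and $Y=w^*\mathbb Mf$ are nonzero and
$$|\arg(Y/X)|\le\theta,\qquad\|w\|\|f\|\le C\|\mathbb L\|\,|X|. \tag{6}$$

*Proof.* See Appendix A. ∎

**Proposition 3.** Put $\eta=\lambda_2(\mathbb L)\lambda_2(\mathbb M_0)/\kappa^2$.

(i) For all $v\in H^1$, $\|\mathbb Qv\|\ge\eta\|v\|$. In particular, $\mathbb Q$ is invertible on $H^1$.

(ii) Under Assumption 2 or 3, every eigenvalue $\gamma$ of $\mathbb Q$ on $H^1$ satisfies $|\arg\gamma|\le\theta$.

*Proof.* Let $0\ne v\in H^1$ and $p=D\mathbb Mv$. Apply Lemma 1 to $v$. For any constant $c$,
$$(1-\delta)\lambda_2(\mathbb M_0)\|v\|^2\le|w^*\mathbb Mv|=|w^*R(p-c\mathbf 1)|\le\kappa(1+\delta)\|v\|\|p-c\mathbf 1\|.$$
Since $(1+\delta)/(1-\delta)=\kappa$, this reads
$$\|p-c\mathbf 1\|\ge\kappa^{-2}\lambda_2(\mathbb M_0)\|v\|. \tag{7}$$
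Together with $\|\mathbb Lp\|\ge\lambda_2(\mathbb L)\|p-\langle p\rangle\mathbf 1\|$, this proves (i).

If $\mathbb Qv=\gamma v$, then $f=\mathbb Lp=\gamma v\ne0$ and $\mathbb Mf=\gamma Rp$. Multiplying by the vector $w^*$ of Proposition 2 gives $\gamma=Y/X$, which proves (ii). ∎

#### 4.2.1 Analysis of equilibria

**Proposition 4.** System (3) has exactly one equilibrium $\Delta\mathbf V^\star$ in $H^1$. It does not depend on the gains, and it achieves current sharing and voltage balancing.

*Proof.* Existence and uniqueness follow from Proposition 3(i). The equilibrium condition $\mathbb LD\mathbf I_t=0$ is equivalent to current sharing, which does not involve the gains. Voltage balancing is the condition $\Delta\mathbf V^\star\in H^1$. ∎

#### 4.2.2 Stability analysis

The error $v=\Delta\mathbf V-\Delta\mathbf V^\star\in H^1$ satisfies $\dot v=-\mathbb Qv$.

**Theorem 1.** Let Assumption 1 hold, with arbitrary line conductances and arbitrary loads of the form (1).

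(i) Under Assumption 2 or 3, the equilibrium $\Delta\mathbf V^\star$ of (3) is GES on $H^1$. All closed-loop eigenvalues on $H^1$ have real part at most $-\eta\cos\theta$.

(ii) Let the communication graph and its gains vary in time, with piecewise continuous $a_{ij}(t)$. Suppose that Assumption 3 holds at all times for one fixed numbering, and that $\inf_t\alpha_N(t)>0$. Then $\Delta\mathbf V^\star$ is GES on $H^1$, and
$$v(t)^T\mathbb Mv(t)\le\kappa\,v(0)^T\mathbb Mv(0)\qquad\text{for all }t\ge0.$$

*Proof.* Proposition 3 gives $|\gamma|\ge\eta$ and $|\arg\gamma|\le\theta$, which proves (i). Part (ii) is proved in Appendix A. ∎

### 4.3 Dynamic primary loops

Now let the primary loop of DGU $i$ be an internally stable finite-dimensional linear system, with transfer function $F_i(s)$ from $V_{ref}+\Delta V_i$ to $V_i$ and $F_i(0)=1$. Define
$$T=\max_i\ \sup_{\operatorname{Re}s\ge0,\ s\ne0}\frac{|1-F_i(s)|}{|s|}<\infty.$$
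For first-order loops $F_i(s)=\omega_i/(s+\omega_i)$, one has $T=1/\min_i\omega_i$. Since $F_i(0)=1$, the unique steady state with $\Delta\mathbf V\in H^1$ is again that of Proposition 4.

**Theorem 2.** Let Assumption 1 and either Assumption 2 or 3 hold. The steady state is GES on the invariant set $\{\Delta\mathbf V\in H^1\}$ in each of the following cases:

(i) $C\,T\,\|\mathbb L\|\|\mathbb M\|<\cos\theta$;

(ii) $F_i(s)=\omega_c/(s+\omega_c)$ for all $i$, and $\|\mathbb L\|\|\mathbb M\|\sin^2\theta<\omega_c\cos\theta$.

*Proof.* See Appendix B. ∎

**Remark 1.** Assumptions 2 and 3 are unchanged when all gains are multiplied by a common factor, so the inequalities of Theorem 2 can always be enforced. Since $\|\mathbb M\|\le2\max_i\mathbb M_{ii}$, the only electrical information needed is an upper bound on the total conductance at a bus.

**Remark 2.** For $\kappa=1$, Assumption 2 holds for all gains, with $\theta=0$. Theorems 1(i) and 2(ii) then recover the stability statements of [1] for $D=I$. The commuting case of [1] remains a separate sufficient condition, useful when the lines are known.

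### 4.4 PnP design of the gains

**Proposition 5.** Let $\mathcal G_c$ be any connected graph, with edge set $\mathcal E_c$, and let $q>1$.

(i) There are $q$-graded gains with spread at most $Nq^{N-2}$.

(ii) If all DGUs are within $h$ links of one DGU, there are $q$-tapered gains with spread at most $|\mathcal E_c|q^h$.

*Proof.* For (i), let $n_j$ be the number of neighbors $i<j$ of DGU $j$, and give each of these links the gain $q^{-j}/n_j$.

For (ii), number the DGUs by breadth-first search from the given DGU. Give gain 1 to every link outside the search tree. For $j=N,\dots,2$, give the link from $j$ to its parent the gain $q\sum_{k>j}a_{jk}$, or 1 if this sum is zero. These gains are $q$-tapered and at least 1.

Each link enters the formula for at most one other link. Unfolding the recursion therefore writes every gain as a sum of at most $|\mathcal E_c|$ terms $q^d$ with $d\le h$. ∎

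Thus Theorem 1 applies on every connected communication graph and for every $\kappa$. For $1<\kappa\le3$, spread $|\mathcal E_c|\kappa^{3h}$ is enough, which is polynomial in $N$ on graphs of logarithmic diameter.

**Plug-in operation.** A new DGU with rating in $[1,\kappa]$ takes the number $N+1$ and sets $\Delta V_{N+1}=0$. With graded gains, it may choose any nonempty set of neighbors, with total gain at most $\alpha_N/q$. With tapered gains, its link to a neighbor $i\ge2$ must fit within the slack $\alpha_i/q-\sum_{k>i}a_{ik}$, which should be kept positive for this purpose. No existing gain changes.

**Unplugging operation.** Suppose that both graphs remain connected. As in [1], the departing DGU $j$ distributes $\Delta V_j$ among its neighbors, so the average stays zero. With graded gains, each neighbor $k>j$ moves the gain $a_{jk}$ to its other links toward lower-numbered DGUs. This preserves $\alpha_k$, and hence Assumption 3. If there is no such link, the gains are reassigned by Proposition 5. Tapered gains can be reassigned in the same way.

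## 5 Necessity of unequal gains

In this section the primary loops are unit gains, $G_L=0$, and $\mathcal G_c$ is the chain $1,2,\dots,N$. We call a choice of gains *line-independent for $r$* if (3) is GES on $H^1$ for every connected electrical network, with arbitrary positive conductances.

**Lemma 2.** Let $p\in\mathbb R^N$ be such that all entries of $\mathbb Lp$ lie in $\{-1,0,1\}$. Put $\mathcal S_\pm=\{j:(\mathbb Lp)_j=\pm1\}$ and $c=r^Tp/r^T\mathbf 1$. If
$$\sum_{j\in\mathcal S_+}r_j(p_j-c)<0<\sum_{j\in\mathcal S_-}r_j(p_j-c), \tag{8}$$
then $\mathbb Q$ has the eigenvalue $-1$ on $H^1$ for some electrical network whose graph is a path.

*Proof.* Let $v=-\mathbb Lp$ and $y=R(p-c\mathbf 1)$. List the DGUs by nonincreasing $v_j$, breaking ties by nonincreasing $y_j$, and use this order as the index in this proof.

The partial sums $J_k=\sum_{j\le k}y_j$ are concave along each group of tied indices. They vanish at $k=0$ and $k=N$, and by (8) they are positive at the boundaries between groups. Hence $J_k>0$ for $0<k<N$.

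Choose a strictly decreasing $v'\in H^1$ close to $v$. Define $p'$ by $\mathbb Lp'=-v'$ and $r^Tp'=0$. By continuity, the partial sums $J'_k$ of $Rp'$ are still positive for $0<k<N$. Join DGUs $k$ and $k+1$ by a line of conductance $J'_k/(v'_k-v'_{k+1})$. Then $\mathbb Mv'=Rp'$, so $\mathbb Qv'=-v'$. ∎

**Example 1.** Let $N=4n+2$ with $n\ge1$, and let all gains equal 1. Give rating $\kappa$ to the even DGUs in the first half of the chain and to the odd DGUs in the second half. Give rating 1 to the others.

For $p_j=2n+1-\lfloor j/2\rfloor$, the set $\mathcal S_+$ consists of the odd DGUs and $\mathcal S_-$ of the even ones. By symmetry $c=n+\frac12$, and the two sums in (8) are $\pm\frac12\big((n+1)^2-\kappa n^2\big)$. Equal gains therefore fail to be line-independent as soon as
$$\kappa>(1+1/n)^2=1+(8+o(1))/N.$$

On the other hand, the eigenvalues of $\mathbb L$ are $4\sin^2(k\pi/2N)$ for $0\le k<N$. Proposition 1(i) gives $\beta=1/\sin(\pi/N)$, so Assumption 2 holds up to $\kappa=1+(\pi-o(1))/N$. On these chains it captures the tolerated mismatch $\kappa-1$ asymptotically within a factor $8/\pi$.

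**Theorem 3.** Let $\kappa>1$, and let $\mathcal G_c$ be a chain of $N\ge36$ DGUs.

(i) Let $r_j=1$ for odd $j$ and $r_j=\kappa$ for even $j$. All gains that are line-independent for this $r$ have spread at least $2^{(1-1/\kappa)N/720}/N$.

(ii) Let $\sigma_N(\kappa)$ be the infimum of the spread over gains that are line-independent for every $r\in[1,\kappa]^N$. Then
$$\frac{\kappa^{N/5000}}N\le\sigma_N(\kappa)\le\kappa^{5N}.$$

*Proof.* See Appendix C. ∎

By part (i), the spread must grow exponentially with $N$ even when the designer knows the ratings.

## 6 Conclusions

With ideal primary loops, the controller of [1] can be tuned for any bounded rating ratio on any connected communication graph, without knowledge of the electrical network. Stable linear primary loops require in addition an upper bound on the gains.

The price is a large gain spread, and hence slow modes when the largest gain is limited. Theorem 3 shows that the spread cannot be avoided on long chains. For rating ratios up to 3, shallow communication networks keep it polynomial. We have not treated inductive lines, constant-power loads or communication delays, and we have not optimized the numerical constants.

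## Appendix A. Proofs of Proposition 2 and Theorem 1(ii)

Throughout, $f=\mathbb Lp$ is a nonzero element of $H^1$. In particular $f^*\mathbb Mf>0$ and $p^*\mathbb Lp>0$.

### A.1 Proposition 2 under Assumption 2

Take $w$ from Lemma 1. Then $Y\ne0$ and $|\arg Y|\le\arcsin\delta$.

Let $c$ be as in (4). Since $w^*r=0$,
$$X=w^*R(p-c\mathbf 1)=\sum_j\mu_j\bar f_j(p_j-c)$$
for some complex numbers $\mu_j$ with $|\mu_j-r_j|\le\delta r_j$. All $\mu_j$ lie in the disc with diameter $[1-\delta,\kappa(1+\delta)]$. This disc has center $\mu_0=(\kappa^2+1)/(\kappa+1)\ge1$ and radius $\mu_0\tau$.

Because $\sum_j\bar f_j(p_j-c)=p^*\mathbb Lp$, inequality (4) gives
$$|X-\mu_0\,p^*\mathbb Lp|\le\beta\tau\,\mu_0\,p^*\mathbb Lp.$$
Hence $|\arg X|\le\arcsin(\beta\tau)$ and $|X|\ge(1-\beta\tau)p^*\mathbb Lp$. Finally,
$$\|w\|\|f\|\le2\|f\|^2\le2\|\mathbb L\|\,p^*\mathbb Lp,$$
and (6) follows. ∎

### A.2 Proposition 2 under Assumption 3

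Here the test vector is obtained from a triangular matrix adapted to the electrical network. This matrix is used only in the analysis.

**Lemma 3.** There are numbers $\rho_j\in[1,\kappa]$ and a real upper triangular matrix $S$ such that:

(a) $r^TS=\mathbf 1^T$;

(b) $\widetilde{\mathbb M}=S^T\mathbb M$ is symmetric, and $\kappa^{-1}\mathbb M\le\widetilde{\mathbb M}\le\mathbb M$ as quadratic forms;

(c) $S_{jj}=1/\rho_j$, $\ |S_{j,j+1}|\le|1/\rho_{j+1}-1/\rho_j|$, and $|S_{jk}|\le1$ for all $j,k$.

*Proof.* The matrix $\mathbb M$ is symmetric, with nonpositive off-diagonal entries and nonnegative row sums. Put $m_1=\mathbb M_{11}$ and $P_{1k}=-\mathbb M_{1k}/m_1$ for $k>1$. If a pivot is zero, its whole row vanishes and we take the corresponding row of $P$ to be zero.

The Schur complement again has nonpositive off-diagonal entries. Its row sums are $(\mathbb M\mathbf 1)_k+P_{1k}(\mathbb M\mathbf 1)_1\ge0$. Eliminating the DGUs in order therefore gives
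$$\mathbb M=U^T\operatorname{diag}(m_j)\,U,\qquad U=I-P,$$
where $m_j\ge0$ and $P$ is strictly upper triangular and entrywise nonnegative, with row sums at most 1.

Let $Z=U^{-1}$, which is upper triangular with unit diagonal. From $Z=I+PZ$, downward induction on $j$ gives $0\le Z_{jk}\le1$. Define
$$\rho_k=\frac{\sum_jr_jZ_{jk}}{\sum_jZ_{jk}}\in[1,\kappa],\qquad S=Z\operatorname{diag}(1/\rho_k)\,U.$$

Then $r^TS=\mathbf 1^TZU=\mathbf 1^T$, which is (a). Also $S^T\mathbb M=U^T\operatorname{diag}(m_j/\rho_j)U$, which gives (b).

Clearly $S_{jj}=1/\rho_j$. For $j<k$, the identity $Z=I+ZP$ gives $Z_{jk}=\sum_lZ_{jl}P_{lk}$, and so
$$S_{jk}=\sum_{l=j}^{k-1}Z_{jl}P_{lk}\Big(\frac1{\rho_k}-\frac1{\rho_l}\Big).$$
The coefficients $Z_{jl}P_{lk}$ are nonnegative and sum to $Z_{jk}\le1$. This proves (c). ∎

Take $w=Sf$. By (b), $Y=f^*\widetilde{\mathbb M}f$ is real and positive. By (a), $w^*r=0$. With $\xi=p-p_1\mathbf 1$, we therefore have
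$$X=\sum_{2\le j\le k}r_jS_{jk}\,\xi_j\bar f_k.$$
For $j\ge2$, put
$$t_j=r_j/\rho_j\in[1/\kappa,\kappa],\qquad y_j=\sqrt{t_j\alpha_j}\,\xi_j,\qquad g_j=\sqrt{t_j/\alpha_j}\,f_j.$$

*Step 1: $g$ is close to $y$.* Since $f=\mathbb L\xi$ and $\xi_1=0$, we have $g=(I+E)y$, where
$$(I+E)_{kj}=\sqrt{\frac{t_k}{t_j}}\,\frac{\mathbb L_{kj}}{\sqrt{\alpha_k\alpha_j}}.$$
Each gain satisfies $a_{jk}\le\alpha_{\max(j,k)}$. Hence $0\le E_{jj}\le1/(q-1)$, and for $j\ne k$,
$$|E_{kj}|\le\kappa q^{-|k-j|/2}\le\varepsilon^{|k-j|}.$$
Summing the norms of the diagonals of $E$, and using $1/q\le\varepsilon^2$ and $\varepsilon\le1/4$, gives
$$\|E\|\le\frac{\varepsilon^2}{1-\varepsilon^2}+\frac{2\varepsilon}{1-\varepsilon}\le3\varepsilon.$$

*Step 2: $X$ is close to $g^*y$.* We have $X=g^*(I+E')y$, where $E'$ is strictly lower triangular with
$$E'_{kj}=\sqrt{r_j/r_k}\,\sqrt{\rho_j\rho_k}\;S_{jk}\sqrt{\alpha_k/\alpha_j}\qquad(j<k).$$
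By (c), the quantity $\sqrt{\rho_j\rho_k}\,|S_{jk}|$ is at most $\sqrt\kappa$ when $k=j+1$, and at most $\kappa$ when $k\ge j+2$. In both cases
$$|E'_{kj}|\le\kappa^{k-j}q^{-(k-j)/2}=\varepsilon^{k-j}.$$
Thus $\|E'\|\le\varepsilon/(1-\varepsilon)\le4\varepsilon/3$.

*Step 3: the angle.* Regard $\mathbb C^{N-1}$ as a real Euclidean space. The vectors $g$ and $(I+E')y$ make angles at most $\arcsin(3\varepsilon)$ and $\arcsin(4\varepsilon/3)$ with $y$. Therefore
$$\operatorname{Re}X\ge\cos\theta\,\|g\|\,\|(I+E')y\|\ge\cos\theta\,|X|.$$
We also have $\frac14\|y\|\le\|g\|\le\frac74\|y\|$, $\ \|(I+E')y\|\ge\frac23\|y\|$ and $\cos\theta>\frac13$. It follows that
$$\operatorname{Re}X\ge\max\{\|y\|^2/18,\ \|g\|^2/8\}>0. \tag{9}$$
This proves the first inequality in (6).

*Step 4: the norms.* Put $s_j=\sum_{k\ge j}|f_k|$. Both $|f_j|$ and, by (c), $|w_j|$ are at most $s_j$. For $j\ge2$, the Cauchy–Schwarz inequality and $q\ge16$ give
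$$s_j^2\le\kappa\|g\|^2\sum_{k\ge j}\alpha_k\le\tfrac{16}{15}\kappa\,\alpha_j\|g\|^2.$$
Moreover $s_1\le2s_2$, because $f\in H^1$. Using $\alpha_2\le\|\mathbb L\|$ and (9), we obtain
$$\|w\|\|f\|\le\sum_js_j^2\le\tfrac{16}{15}\big(4+\tfrac{16}{15}\big)\kappa\,\alpha_2\|g\|^2\le48\kappa\|\mathbb L\|\,|X|.\qquad∎$$

### A.3 Proof of Theorem 1(ii)

The matrix $S$ depends on $\mathbb M$, $r$ and the numbering, but not on the gains. The same is therefore true of $W(v)=v^T\widetilde{\mathbb M}v$, which is positive definite on $H^1$.

Put $p=D\mathbb Mv$ and $f=\mathbb L(t)p$, so that $\dot v=-f$. By (9) and (7),
$$\dot W=-2(Sf)^TRp=-2X\le-\frac{\alpha_N(t)}{9\kappa}\|p-p_1\mathbf 1\|^2\le-\frac{\alpha_N(t)\,\lambda_2(\mathbb M_0)^2}{9\kappa^5}\|v\|^2.$$
Thus $W$ decays exponentially. The transient bound follows from $W(v(t))\le W(v(0))$ and Lemma 3(b). ∎

## Appendix B. Proof of Theorem 2

Suppose that the error dynamics on $\{\Delta\mathbf V\in H^1\}$ have an eigenvalue $s$ with $\operatorname{Re}s\ge0$. Let $x\in H^1$ be the $\Delta\mathbf V$ component of an eigenvector. Since the primary loops are internally stable, $x\ne0$ and the voltage component is $v=F(s)x$, where $F=\operatorname{diag}(F_i)$. Equation (2) gives
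$$sx=-\mathbb QF(s)x.$$
As $F(0)=I$, Proposition 3(i) excludes $s=0$.

*Case (i).* Put $p=D\mathbb Mv$, $\ f=\mathbb Lp=-sx\ne0$ and $\Phi=(I-F(s))/s$. Then $v=-f/s+\Phi f$ and $\|\Phi\|\le T$. Multiplying $Rp=\mathbb Mv$ by the vector $w^*$ of Proposition 2 gives
$$X+Y/s=w^*\mathbb M\Phi f.$$
The number $Y/(sX)$ has argument at most $\pi/2+\theta$ in modulus, so its distance from $-1$ is at least $\cos\theta$. By (6),
$$|X|\cos\theta\le T\|\mathbb M\|\|w\|\|f\|\le CT\|\mathbb L\|\|\mathbb M\|\,|X|.$$
This contradicts the hypothesis.

*Case (ii).* Here $\gamma=-s-s^2/\omega_c$ is an eigenvalue of $\mathbb Q$ on $H^1$. Write $s=a+\mathrm ib$ with $a\ge0$. Then $\operatorname{Re}\gamma\le b^2/\omega_c$ and $|\operatorname{Im}\gamma|\ge|b|$. By Proposition 3,
$$\omega_c|\gamma|\cos\theta\le\omega_c\operatorname{Re}\gamma\le(\operatorname{Im}\gamma)^2\le|\gamma|^2\sin^2\theta.$$
Since $0<|\gamma|\le\|\mathbb L\|\|\mathbb M\|$, this again contradicts the hypothesis. ∎

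## Appendix C. Proof of Theorem 3

Put $b_j=1/a_{j,j+1}$ and $B(l,m)=\sum_{j=l}^{m-1}b_j$. Call a pair $l<m$ *central* if $N/3\le l<m\le2N/3$. We will show that $B(l,m)$ grows geometrically as a central pair is widened.

When considering one pair, we rescale the gains so that $B(l,m)=1$, which does not affect stability. Define $p^0$ by $p^0_j=1$ for $j\le l$, $\ p^0_j=B(j,m)$ for $l<j<m$, and $p^0_j=0$ for $j\ge m$. Then $\mathbb Lp^0=e_l-e_m$, where the $e_j$ are the coordinate vectors.

More generally, a step vector $z$ with the single jump $z_j-z_{j+1}=\pm b_j$ satisfies $\mathbb Lz=\pm(e_j-e_{j+1})$.

### C.1 Alternating ratings

Let $n=\lceil19\kappa/(\kappa-1)\rceil\le20\kappa/(\kappa-1)$.

**Lemma 4.** Let $N\ge36n$, and let the gains be line-independent for the alternating ratings. Every central pair of odd indices satisfies $B(l-6n,m+6n)>2B(l,m)$.

*Proof.* Suppose not, and normalize $B(l,m)=1$.

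Put $c_0=r^Tp^0/r^T\mathbf 1$. Each of the sets $\{j\le l\}$ and $\{j\ge m\}$ has total rating at least $(N/3-1)(1+\kappa)/2$, while $r^T\mathbf 1\le(N+1)(1+\kappa)/2$. Hence $1/4\le c_0\le3/4$. Let $n_1$ be an integer nearest to $nc_0$, and put $n_2=n-n_1$.

Split the $6n$ DGUs just before $l$ into $2n$ consecutive triples, and do the same with the $6n$ DGUs just after $m$. The values $b_j$ on the links inside these triples sum to at most 1. So on each side there are at least $n$ triples whose two links both have $b_j\le1/n$. Select $n_1$ such triples on the left and $n_2$ on the right.

We build a vector $z$ from left to right. It starts at 0 and has one jump of size $\pm b_j$ in each selected triple. In a left triple we require $\mathbb Lz$ to equal $+1$ at the odd endpoint of the jump and $-1$ at the even endpoint. In a right triple we require the opposite signs.

The two links of a triple have their odd endpoints on opposite sides, so they meet this requirement with jumps in opposite directions. We can therefore always jump downward when the current value is positive, and upward otherwise. This gives $|z_j|\le1/n$ for all $j$.

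Let $p=p^0+z$ and $c=r^Tp/r^T\mathbf 1$. Then $p_j-c$ differs from $p^0_j-c_0$ by at most $2/n$. The set $\mathcal S_+$ consists of $n_1+1$ DGUs with rating 1 and $p^0_j=1$, and of $n_2$ DGUs with rating $\kappa$ and $p^0_j=0$. Therefore
$$\begin{aligned}
\sum_{\mathcal S_+}r_j(p_j-c)&\le(n_1+1)(1-c_0)-\kappa n_2c_0+\frac2n(n_1+1+\kappa n_2)\\
&\le-(\kappa-1)\,n\,c_0(1-c_0)+\frac\kappa2+\frac34+2\kappa+\frac2n\\
&\le-\frac3{16}\cdot19\kappa+\frac72\kappa<0.
\end{aligned}$$
Exchanging $(n_1,c_0)$ with $(n_2,1-c_0)$ gives the same bound for $-\sum_{\mathcal S_-}r_j(p_j-c)$. Thus (8) holds, and Lemma 2 contradicts line independence. ∎

**Proof of Theorem 3(i).** Put $k=\lfloor N/(36n)\rfloor$. Start from an odd $l\in[N/2-1,N/2+1)$ and $m=l+2$. After at most $k-1$ widenings by $6n$, the pair is still central. Lemma 4 can therefore be applied $k$ times, and
$$N\max_jb_j\ge2^kB(l,l+2)\ge2^{k+1}\min_jb_j.$$
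This also holds when $k=0$. Since $k+1\ge N/(36n)\ge(1-1/\kappa)N/720$, the claim follows. ∎

### C.2 Proof of Theorem 3(ii)

*Upper bound.* Take $a_{j,j+1}=\kappa^{-5j}$. If $\kappa\le3$, these gains are $\kappa^3$-tapered and satisfy Assumption 2. If $\kappa>3$, they satisfy Assumption 3, because $\kappa^5\ge16\kappa^2$. Theorem 1 applies in both cases.

*Lower bound for $\kappa\le81$.* The function $1-1/\kappa$ is concave in $\ln\kappa$, so $1-1/\kappa\ge\frac{80}{81}\ln\kappa/\ln81$. This gives $2^{(1-1/\kappa)/720}\ge\kappa^{1/5000}$, and the bound follows from part (i).

*Lower bound for $\kappa>81$.* Put $K=\kappa/9$. We claim that every central pair satisfies
$$B(l-2,m+2)>K\,B(l,m). \tag{10}$$
Suppose not, and normalize $B(l,m)=1$. Obtain $p$ from $p^0$ by adding $b_{l-2}$ to the entries $j\le l-2$ and subtracting $b_{m+1}$ from the entries $j\ge m+2$. Then
$$\mathcal S_+=\{l-2,\,l,\,m+1\},\qquad\mathcal S_-=\{l-1,\,m,\,m+2\},$$
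and $|p_j-\frac12|\le K$ for all $j$.

Give rating $4K$ to DGUs $l-1$ and $m+1$, and initially rating 1 to all others. With $\frac12$ in place of $c$, the two sums in (8) are
$$1+b_{l-2}-2K<0\qquad\text{and}\qquad2K-1-b_{m+1}>0.$$

It remains to arrange that $c=\frac12$. In $\sum_jr_j(p_j-\frac12)$, the terms $l-1$ and $m+1$ cancel, so the sum has modulus at most $NK$. There are at least $N/4$ DGUs with $j<l-2$, and they have $p_j-\frac12\ge\frac12$. There are at least $N/4$ DGUs with $j>m+2$, and they have $p_j-\frac12\le-\frac12$. Raising the ratings in one of these two groups to a common value at most $1+8K\le\kappa$ makes the sum zero. This leaves the two sums above unchanged, so Lemma 2 gives a contradiction. This proves (10).

Starting from $l=\lfloor N/2\rfloor$ and $m=l+1$, inequality (10) can be applied at least $N/12-1/2\ge N/24$ times. Since $K\ge\sqrt\kappa$, the spread is at least $\kappa^{N/48}/N$. ∎
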